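# Counterfactual Optimization from a Confounded Status Quo: Leapfrogging and the Price of Lexical Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Scauda, Freidling and Zhao (2026) showed that the best policy change under a budget on worst-case counterfactual harm is often *lexical* (groups are switched in order of a score) and *leapfrogging* (everyone switched goes to the best arm). They assume that current treatments were assigned at random given the covariates. We ask what remains when treatments were chosen using unrecorded information. We keep their stochastic dominance condition and use a sensitivity model that ranges from no confounding to arbitrary confounding. Leapfrogging remains optimal for every monotone harm function. Lexical ordering has a price, which we determine exactly for every such function and which is the same at every positive level of confounding. The worst-case ratio of the optimal gain to the best lexical gain is 1 for the probability of harm, $1+1/2+\dots+1/K$ for harm graded from 1 to $K$, and the number of inferior arms for expected loss. For the probability of harm we give the optimal score explicitly, for any real-valued outcome.

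## 1 Introduction

Two patients with the same medical record often receive different treatments, and the reason is seldom a coin toss. The clinician or the patient may know something that the record omits, so a regulator who overrides their choices risks undoing good matches. Informed choice of this kind drives the example of Mueller and Pearl (2023), around which much of the debate on counterfactual harm has turned.

Scauda, Freidling and Zhao (2026), henceforth SFZ, study how to change an existing policy while bounding the harm that the change may cause. They rank groups defined by covariates and *current treatment*, and move the highest-ranked groups directly to the best arm. Their theory is richest when several treatments are in use among patients with the same covariates, and their Assumption A1 requires this variation to be random. Does lexical leapfrogging survive when it is not?

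The difficulty is that confounding makes the groups interact. The best arm serves a fixed share of patients badly. The worst case places those patients among the ones who are moved, but it cannot place the same patients in two groups. Neither gain nor harm is then additive over groups, and the knapsack argument of SFZ does not apply.

### 1.1 Preview of the mathematical results

Let $X$ be a covariate and $Z\in\mathcal Z$ the treatment under the status quo, both taking finitely many values. Let $Y(z)$ be the real-valued potential outcomes. We assume throughout:

- **C1.** The shares $d(z\mid x)=\mathsf P(Z=z\mid X=x)$ are given. So is the law of each $Y(z)$ given $X=x$, and it has a finite mean.
- **C2.** In each stratum $x$, the outcome under some arm $z^*(x)$ stochastically dominates the outcome under every other arm.
- **C3.** For a given $\varepsilon\in[0,1]$ and all $z,j\in\mathcal Z$, almost surely $\mathsf P\{Z=z\mid Y(j),X\}\ge(1-\varepsilon)\,d(z\mid X)$.
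- **C4.** The harm function $h:\mathbb R\to[0,\infty)$ is nonincreasing, vanishes on $[0,\infty)$, and is not identically zero.

C2 is the dominance condition of SFZ, and it is automatic for binary outcomes. C3 replaces their A1. It holds, for instance, if a randomly chosen fraction $1-\varepsilon$ of patients is assigned by the lottery $d$, and the rest by someone who may know all their potential outcomes. At $\varepsilon=1$ it imposes nothing.

Let $\mathcal P_\varepsilon$ be the set of joint laws compatible with C1, C3 and the law of $X$. A transition draws a new treatment $Z'\sim\kappa(\cdot\mid Z,X)$ using independent randomness. For a budget $B\ge0$, the problem is

$$
\begin{aligned}
\text{maximize}\quad&G(\kappa)=\inf_{P\in\mathcal P_\varepsilon}\mathsf E_{\kappa,P}\{Y(Z')-Y(Z)\}\\
\text{subject to}\quad&H(\kappa)=\sup_{P\in\mathcal P_\varepsilon}\mathsf E_{\kappa,P}\,h\{Y(Z')-Y(Z)\}\le B.
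\end{aligned}\tag{1}
$$

**Definition 1.** A transition is *leapfrogging* if $\kappa(z'\mid z,x)=0$ for $z'\notin\{z,z^*(x)\}$. It is *lexical* with score $\Lambda$ if, for some $\lambda\ge0$ and $\alpha\in[0,1]$, the leaving probabilities $k(z,x)=1-\kappa(z\mid z,x)$, $z\ne z^*(x)$, satisfy

$$
k(z,x)=\mathbf 1\{\Lambda(z,x)>\lambda\}+\alpha\,\mathbf 1\{\Lambda(z,x)=\lambda\}.\tag{2}
$$

This is the form of the solution in Theorem 3 of SFZ. Call $h$ a *threshold harm* if it takes only one positive value. Expected harm is then proportional to the probability of a loss, or of a loss beyond a fixed tolerance. The following consequence of Theorems 2 and 3 answers the question above.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and $h$. Every instance of (1) has a lexical leapfrogging solution if and only if $h$ is a threshold harm.*

Only the lexical property can fail, and we find by how much. Let $V$ be the value of (1), and $V_{\rm lex}$ its value over lexical transitions with arbitrary scores. Define

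$$
\Pi(h)=\sup\Big\{\sum_{i=1}^n\Big(1-\frac{h_{i-1}}{h_i}\Big):\ n\ge1,\ \ 0=h_0<h_1<\dots<h_n\text{ are values of }h\Big\}.
$$

> **At every $\varepsilon>0$, the smallest constant $c$ such that $V\le c\,V_{\rm lex}$ in all instances is $\Pi(h)$.**

If the positive values of $h$ are $1,\dots,K$, then $\Pi(h)=1+1/2+\dots+1/K$. If they fill $[1,K]$, then $\Pi(h)=1+\log K$. For the expected loss $h(y)=\max(-y,0)$, on which SFZ focus for continuous outcomes, $\Pi(h)=\infty$.

Even for threshold harms, confounding changes the ranking. The table gives our score for the probability of harm in the example of SFZ, Figure 1. Each stratum has three equally used arms, and the best arms have success rates 0.65 and 0.95.

| Stratum | Current arm | Success rate | $\varepsilon=0$ | $\varepsilon=0.1$ | $\varepsilon=0.2$ |
|---|---|---|---|---|---|
| 1 | 0 | 0.15 | 3.33 | 2.25 | 1.51 |
| 1 | 2 | 0.20 | 2.25 | 1.83 | 1.51 |
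| 2 | 0 | 0.55 | 8.00 | 5.86 | 4.82 |
| 2 | 1 | 0.65 | 6.00 | 5.86 | 4.82 |

The column $\varepsilon=0$ is their Fréchet score. The ties in the other columns are exact: groups merge into blocks that are moved together at a common rate.

### 1.2 Related work and our contributions

Bounds on harm and harm-aware policies for two treatments are studied by Kallus (2022), Ben-Michael et al. (2024) and Jin and Egami (2026). Li and Pearl (2022) bound counterfactual utilities with several treatments, and Hruza et al. (2026) learn rules for categorical treatments under partial identification. SFZ is the closest work, and we take from it the formulation in terms of transitions.

The objective in (1), worst-case improvement over a baseline, follows Kallus and Zhou (2018), whose policies depend on covariates only. Rules that use the natural treatment value are studied by Stensrud et al. (2024) and Laurendeau et al. (2026). Knox et al. (2019) bound effects within groups defined by treatment choice. C3 belongs to the family of sensitivity models of Tan (2006) and Masten and Poirier (2018), and its interpretation resembles that of Bonvini and Kennedy (2022).

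Our tools are classical. Where SFZ use the Neyman–Pearson lemma, we use a finite variant of its extension to capacities by Huber and Strassen (1973); see also Fujishige (1980). The gain formula uses the stacked distributions of Cross and Manski (2002), and the harm bound for a single group is that of Makarov (1982). The sum defining $\Pi(h)$ also appears in the analysis of online booking by Ball and Queyranne (2009), and our lower bound adapts the equal-revenue idea from pricing.

To our knowledge, three things are new: leapfrogging under confounding, the sharp joint bound on harm across interacting groups (Lemma 3) with its priority score, and the exact price of lexical ordering.

### 1.3 Paper outline

Section 2 treats leapfrogging and Section 3 lexical ordering. Section 4 gives the main theorems. Section 5 specializes to binary outcomes, allowing two-sided sensitivity models and data on the status quo. Section 6 discusses the results. The longer proofs are in the Appendix.

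## 2 Confounded treatment and leapfrogging

The assumptions restrict each stratum separately, so $G$ and $H$ are averages over $X$ of their within-stratum versions. We fix a stratum and omit $x$.

Write $d_z$ for the shares, and $\mu_z$ and $Q_z$ for the mean and quantile function of $Y(z)$. Abbreviate $z^*$ to $*$, and put $N=\mathcal Z\setminus\{*\}$ and $\ell_z=(1-\varepsilon)d_z$. For a vector $w$, write $w(S)=\sum_{z\in S}w_z$. The *law of $W$ in group $z$* is the measure $A\mapsto\mathsf P(W\in A,Z=z)$, which has mass $d_z$.

**Definition 2.** An *allocation* is a family of measurable functions $e_z:(0,1)\to[0,1]$, $z\in\mathcal Z$, with $\sum_ze_z=1$ and $\int_0^1e_z=d_z$. We write $E_z(u)=\int_0^ue_z$.

A joint law belongs to $\mathcal P_\varepsilon$ exactly when each arm $j$ has an allocation $e$ such that, for all $z$,

$$
\text{the law of }Y(j)\text{ in group }z\text{ is the image of }\{\ell_z+\varepsilon e_z(u)\}\,du\text{ under }Q_j.\tag{3}
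$$

Indeed, (3) implies C1 and C3. Conversely, take $\varepsilon e_z(u)=\mathsf P\{Z=z\mid Y(j)=Q_j(u)\}-\ell_z$, or any allocation if $\varepsilon=0$. The allocations of different arms, and the coupling within each group, can be chosen freely.

Let $\nu_z$ be the law (3) with $j=z$ and $e_z=\mathbf 1_{(1-d_z,1)}$. It is the stochastically largest law that group $z$ can have under its own treatment.

**Lemma 1 (Leapfrogging).** *Let $\bar\kappa$ be the leapfrogging transition with the same leaving probabilities $k_z$, $z\in N$, as a given transition $\kappa$. Then $G(\bar\kappa)\ge G(\kappa)$ and $H(\bar\kappa)\le H(\kappa)$. In computing $G(\bar\kappa)$ and $H(\bar\kappa)$, one may assume that $Y(z)$ has law $\nu_z$ in group $z$ for every $z\in N$.*

SFZ prove their leapfrogging lemma by exchanging patients between groups, which requires the groups to be alike. We modify the joint law instead. The best outcomes of each inferior arm go to its own users, which makes that arm no better than $*$ for everyone else. Subadditivity of $h$ is not needed.

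From now on we identify a leapfrogging transition with $k\in[0,1]^N$, and write $G(S)$ and $H(S)$ when $k=\mathbf 1_S$.

## 3 Interacting groups and lexical ordering

A set function $F$ is *submodular* if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$, and *supermodular* if $-F$ is submodular. When $F(\emptyset)=0$, put

$$
\widehat F(k)=\int_0^1F(\{z:k_z>s\})\,ds.
$$

The first lemma adapts the argument of Huber and Strassen (1973) to our setting.

**Lemma 2.** *For each $x$, let $G_x$ be supermodular, and let $H_x$ be submodular and nondecreasing. Suppose both are finite and vanish at $\emptyset$. Define*

$$
\Lambda(z,x)=\max_{S\ni z}\ \min_{T\subseteq S\setminus\{z\}}\frac{\{G_x(S)-G_x(T)\}_+}{H_x(S)-H_x(T)},\tag{4}
$$

*where $0/0=0$ and $a/0=\infty$ for $a>0$. For every $B\ge0$, some rule (2) with this score maximizes $\mathsf E\,\widehat G_X\{k(\cdot,X)\}$ subject to $\mathsf E\,\widehat H_X\{k(\cdot,X)\}\le B$.*

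It remains to show that (1) has this form. For $h$ with values in $\{0,1\}$, define the *reach* of a baseline outcome $y$ as $R(y)=\mathsf P[h\{Y(*)-y\}=1]$. For $u\in[0,1]$, let

$$
g_z(u)=\inf_{0\le v\le u}\{\nu_z(R>v)+\ell_zv\}.
$$

**Lemma 3 (Joint worst cases).** *For every $\varepsilon\in[0,1]$, we have $G(k)=\widehat G(k)$, and*

$$
G(S)=\sum_{z\in S}\ell_z(\mu_*-\mu_z)+\varepsilon\Big\{\int_0^{d(S)}Q_*-\sum_{z\in S}\int_{1-d_z}^1Q_z\Big\}\tag{5}
$$

*is supermodular. If $h$ takes values in $\{0,1\}$, then $H(k)=\widehat H(k)$, and*

$$
H(S)=\inf_{0\le u\le1}\Big[\varepsilon u+\sum_{z\in S}\min\{g_z(u),\,g_z(1)+\varepsilon d_z\}\Big]\tag{6}
$$

*is submodular and nondecreasing.*

The proof of (6) is a scheduling argument. A patient is harmed when their rank under the best arm falls below their reach, so reaches act as deadlines and the groups compete for low ranks. The term $\varepsilon u$ is the contested supply. It is counted once, however many groups are moved.

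## 4 The price of lexical ordering

**Theorem 2.** *Let $h$ be a threshold harm, scaled to take values in $\{0,1\}$, and let $\varepsilon\in[0,1]$. For every $B\ge0$, problem (1) has a lexical leapfrogging solution with the score given by (4)–(6). The score does not depend on $B$.*

*Proof.* Lemma 1 reduces (1) to leapfrogging transitions. By Lemma 3, the reduced problem is the one solved in Lemma 2. ∎

**Remark 1.** At $\varepsilon=0$, both set functions are additive, and (4) is the score of SFZ. For $\varepsilon>0$, a group's score can depend on the baseline shares and on the other inferior arms.

For other harm functions, the worst case weighs a group's leaving probability against the severity of its harm. It can then pay to move different groups at different rates.

**Theorem 3.** *Let $\varepsilon\in(0,1]$.*

1. *If $\Pi(h)<\infty$, every instance has a score, not depending on $B$, such that for each $B$ some lexical leapfrogging transition with that score is feasible and has gain at least $V/\Pi(h)$.*
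2. *For every $c\in(0,\Pi(h))$, there is an instance with one stratum in which $V>c\,V_{\rm lex}$.*
3. *For $h(y)=\max(-y,0)$ and instances with $M+1\ge2$ arms, both statements hold with $M$ in place of $\Pi(h)$.*

*Proof.* **Upper bounds.** For $t>0$, let $t^+=\inf\{h(y):h(y)>t\}$, with $\inf\emptyset=\infty$. Then

$$
\int_0^\infty\frac{dt}{t^+}=\Pi(h).\tag{7}
$$

To see this, restrict the infimum defining $t^+$ to finitely many values $h_1<\dots<h_n$. The integrand can only decrease, and its integral becomes $\sum_i(1-h_{i-1}/h_i)$. Along finite sets increasing to a dense subset of the positive values of $h$, the restricted integrands increase to $1/t^+$. Monotone convergence gives (7).

Suppose $\Pi(h)<\infty$. Then $h$ is bounded, since otherwise there would be arbitrarily long chains with $h_i\ge2h_{i-1}$. In each stratum, let $H^t$ be the worst-case harm for the function $\mathbf 1\{h>t\}$, and put

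$$
J(S)=\int_0^\infty H^t(S)\,dt.
$$

By Lemma 3, $J$ is finite, submodular and nondecreasing, and $\widehat J(k)=\int_0^\infty H^t(k)\,dt$. Now $h=\int_0^\infty\mathbf 1\{h>t\}\,dt$ and $\mathbf 1\{h>t\}\le h/t^+$. With (7), these give

$$
H(k)\le\widehat J(k)\le\Pi(h)\,H(k).\tag{8}
$$

Let $k^\circ$ be the lexical rule that Lemma 2 provides for $G$, $J$ and $B$. By (8), it is feasible for (1). If $k$ is any feasible leapfrogging transition, then $k/\Pi(h)$ satisfies the constraint on $\widehat J$. Hence $G(k^\circ)\ge G(k)/\Pi(h)$, and Lemma 1 gives statement 1.

For expected loss, use $J(S)=\sum_{z\in S}H(\{z\})$ instead, which is finite by C1. Since $k_zH(\{z\})\le H(k)\le\sum_{j\in N}k_jH(\{j\})$ for each $z$, (8) holds with $M$ in place of $\Pi(h)$.

**Lower bounds.** Take values $0=h_0<h_1<\dots<h_n$ of $h$. Write $h_z=h(-y_z)$, so that $0<y_1<\dots<y_n$. Use arms $1,\dots,n$ and $*$, with $d_z=\delta<1/n$ for $z\le n$. Put $\rho=\delta/2$ and $\ell=(1-\varepsilon)\delta$. Let

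$$
Y(*)=\begin{cases}0&\text{with probability }\rho,\\y_n&\text{otherwise,}\end{cases}
\qquad
Y(z)=\begin{cases}y_z&\text{with probability }\rho,\\-L_z&\text{otherwise,}\end{cases}
$$

where $L_z>0$. C2 holds because $\rho<1/2$.

The law $\nu_z$ puts mass $a=(\ell+\varepsilon)\rho<\delta$ on $y_z$. A member of group $z$ is harmed only when $(Y(z),Y(*))=(y_z,0)$, and the harm is then $h_z$. The mass of $\{Y(*)=0\}$ in group $z$ is $\ell\rho+\varepsilon E_z(\rho)\le a$, so all of it can be coupled with $y_z$. The numbers $E_z(\rho)$ sum to at most $\rho$, and any one of them can equal $\rho$. Therefore

$$
H(k)=\ell\rho\sum_zk_zh_z+\varepsilon\rho\max_zk_zh_z.\tag{9}
$$

Given $C>0$ and weights $\omega_z>0$, choose $L_z$ so that $L_z(\delta-a)-y_za=C\omega_z$. As $0\le Y(*)\le y_n$,

$$
0\le G(k)-C\sum_z\omega_zk_z\le y_n\max_zk_z.\tag{10}
$$

Take $\omega_z=h_z-h_{z-1}$ and $0<B<\varepsilon\rho h_1$. By (9), no feasible $k$ has an entry equal to 1. A nonzero feasible lexical $k$ is therefore of the form $\alpha\mathbf 1_S$, with $\alpha h_{\max S}\le B/(\varepsilon\rho)$. Since $\omega(S)\le h_{\max S}$, Lemma 1 and (10) give

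$$
V_{\rm lex}\le\frac{B}{\varepsilon\rho}\Big(C+\frac{y_n}{h_1}\Big).
$$

On the other hand, $k_z=B/\{(\varepsilon+n\ell)\rho h_z\}$ is feasible, so

$$
V\ge\frac{BC}{(\varepsilon+n\ell)\rho}\sum_{z=1}^n\Big(1-\frac{h_{z-1}}{h_z}\Big).
$$

Letting $C\to\infty$ and $\delta\to0$ proves statement 2. For expected loss, take $n=M$ and $h_z=K^z$. The sum tends to $M$ as $K\to\infty$. ∎

Theorem 1 follows, because $\Pi(h)>1$ whenever $h$ takes two positive values.

**Remark 2.** Our approach to $\Pi(h)$ uses inferior arms whose shares are small compared with $\varepsilon$. Failure of lexical ordering does not need this. Take $n=2$, $\delta=1/3$ and $\omega_z=h_z$ above. By (9), the ratio $\sum_zk_zh_z/H(k)$ is maximal only when $k_1h_1=k_2h_2$, which excludes every nonzero $\alpha\mathbf 1_S$. So for each $\varepsilon>0$ and large $C$, we have $V>V_{\rm lex}$ with three equally used arms.

## 5 Priority scores for binary outcomes

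Let $Y$ be binary, let $h(y)=\mathbf 1\{y<0\}$, and let $r=1-\mu_*$ be the failure rate of the best arm. The largest possible mass of baseline successes in group $z$ is $a_z=\ell_z\mu_z+\varepsilon\min(d_z,\mu_z)$. Formulas (5) and (6) become

$$
\begin{aligned}
G(S)&=d(S)-a(S)-r\,\ell(S)-\varepsilon\min\{r,d(S)\},\\
H(S)&=\min\Big\{\sum_{z\in S}\min(a_z,r\ell_z+\varepsilon d_z),\ \ \varepsilon r+\sum_{z\in S}\min(a_z,r\ell_z)\Big\}.
\end{aligned}
$$

Substituting them in (4) gives the table in Section 1.1.

### 5.1 Two-sided sensitivity models

For binary outcomes, the conclusion does not depend on the particular form of C3.

**Proposition 1.** *Let $Y$ be binary. In each stratum, replace C3 by*

$$
\underline d_z\le\mathsf P\{Z=z\mid Y(j)\}\le\overline d_z\quad\text{for all }z,j,
$$

*where $0\le\underline d_z\le d_z\le\overline d_z\le1$ are given. For every $B$, problem (1) has a lexical leapfrogging solution with score (4), computed from the set functions (13) in the Appendix.*

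This covers odds-ratio bounds as in Tan (2006) and additive bounds as in Masten and Poirier (2018), imposed on every pair $(z,j)$.

### 5.2 Observed outcomes under the status quo

Suppose that a registry also supplies the law of $Y=Y(Z)$ given $(Z,X)$, and that the worst cases in (1) range over the laws compatible with it.

**Proposition 2.** *Let $Y$ be binary and $\varepsilon=1$, and suppose that all observed success rates lie in $(0,1)$. Among leapfrogging transitions, an optimal one is lexical with score*

$$
\Lambda(z,x)=\min\Big[\overline\lambda(x),\ \max\Big\{\underline\lambda(x),\ \frac{\mathsf P(Y=0\mid Z=z,X=x)}{\mathsf P(Y=1\mid Z=z,X=x)}\Big\}\Big],
$$

*where the limits $\underline\lambda(x)\le\overline\lambda(x)$ do not depend on $B$.*

The score is the observed odds of failure, clipped like the likelihood ratio in the robust test of Huber (1965). Once the destination is fixed, the trial affects only the clipping limits. Here, however, the restriction to leapfrogging is a real one.

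**Example 1.** Let arms $0,1,2$ have shares $(0.1,0.8,0.1)$, and success rates $(0.1,0.6,0.7)$ in both the trial and the registry. By (14) in the Appendix, moving $\{0\}$, $\{1\}$ or $\{0,1\}$ to arm 2 gives $(G,H)=(-0.01,0.01)$, $(0.05,0.27)$ or $(0.14,0.27)$. Every leapfrogging transition thus has $G\le(14/27)H$.

Moving group 0 to arm 1 gives $G=H=0.01$, which is better when $B=0.01$. The registry already accounts for most failures of the widely used arm, so few can be placed in group 0.

## 6 Discussion

Under a randomized status quo, the choice among the harm functions considered by SFZ affects only the score. Under confounding, it decides whether any score suffices. A regulator who limits the *number* of people harmed can keep a priority list. One who limits the *amount* of harm may need to move several groups at once, at different rates.

SFZ observe that their solution has Rawlsian lexical priority without its maximin content. Proposition 2 recovers part of that content. Between the clipping limits, groups from different strata are ranked only by how badly they currently fare, although the objective is average welfare.

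The analysis has limits. It treats the marginal laws as known and keeps the dominance condition. For non-binary outcomes, it does not cover two-sided sensitivity bounds or registry data. Finally, C3 conditions on one potential outcome at a time, so at $\varepsilon=0$ it is weaker than A1 of SFZ. Conditioning on all potential outcomes jointly gives a smaller class of laws. The gain and harm guarantees of our transitions remain valid for that class, but we do not claim they are optimal there when $0<\varepsilon<1$.

## Appendix A Proofs

### A.1 Proof of the result in Section 2

*Proof of Lemma 1.* Fix $P\in\mathcal P_\varepsilon$, and let $e$ be the allocation of arm $*$. For $j\in N$, put $\phi(u)=\int_0^u(1-e_j)\le u$. The map $\phi$ carries $(1-e_j)\,du$ to Lebesgue measure on $(0,1-d_j)$. We may therefore define a new allocation $e'$ for arm $j$ by setting $e'_j=\mathbf 1_{(1-d_j,1)}$ and, for $z\ne j$, letting $e'_z\,du$ be the image of $e_z\,du$ under $\phi$.

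The laws that (3) gives to arm $j$ under $e'$ have two properties:

- **(a)** In group $j$, the new law is $\nu_j$, which stochastically dominates the old one.
- **(b)** In each group $z\ne j$, the new law is stochastically dominated by that of $Y(*)$, because $\phi(u)\le u$ and $Q_j\le Q_*$.

Stochastically ordered laws can be coupled so that the order holds almost surely (Strassen, 1965). Applying this within each group, we construct variables $Y'(j)$, $j\in N$, with the new laws and with

$$
Y'(j)\ge Y(j)\ \text{ on }\{Z=j\},\qquad Y'(j)\le Y(*)\ \text{ on }\{Z\ne j\}.
$$

Set $Y'(*)=Y(*)$. By (3), the law $P'$ of $(Z,Y'(\cdot))$ lies in $\mathcal P_\varepsilon$.

In group $z\in N$, every $j\ne z$ satisfies $Y'(j)-Y'(z)\le Y(*)-Y(z)$. In group $*$, every $j$ satisfies $Y'(j)-Y'(*)\le0$. Thus $\kappa$ under $P'$ has no more gain than $\bar\kappa$ under $P$ and, by C4, no less harm. Since $P$ was arbitrary, both inequalities follow. Taking $\kappa=\bar\kappa$ gives the last assertion. ∎

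### A.2 Proofs of the results in Section 3

*Proof of Lemma 2.* Fix $x$ and $\lambda\ge0$. The function $F=G_x-\lambda H_x$ is supermodular. By (4), $\Lambda(z,x)>\lambda$ exactly when some $S\ni z$ satisfies

$$
F(S)>F(T)\quad\text{for all }T\subseteq S\setminus\{z\}.
$$

Let $A$ be an inclusion-minimal maximizer of $F$. If $z\in A$, then $S=A$ is such a set. If $z\notin A$ and such an $S$ existed, then

$$
F(S\cup A)-F(A)\ge F(S)-F(S\cap A)>0,
$$

which is impossible. Hence $A=\{\Lambda>\lambda\}$.

For $\lambda>0$, the set $\{\Lambda\ge\lambda\}$ equals $\{\Lambda>\lambda'\}$ for all $\lambda'$ slightly below $\lambda$. By continuity, it also maximizes $F$. Since $\widehat F\le\max F$, every rule (2) with $\lambda>0$ maximizes the Lagrangian $\mathsf E(\widehat G_X-\lambda\widehat H_X)$.

The rule with $\lambda=\alpha=0$ maximizes the objective without constraint, so we are done if it is feasible. Suppose it is not. For large $\lambda$, the set $\{\Lambda>\lambda\}$ is constant, and it has $H_x=0$ because $\max F\ge0$. Lower $\lambda$ through the finitely many scores in $(0,\infty)$, raising $\alpha$ from 0 to 1 at each. The constraint function moves continuously from 0 to a value above $B$. Some rule therefore meets the constraint with equality while maximizing its Lagrangian, and that rule is optimal. ∎

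*Proof of Lemma 3.* By Lemma 1, the baseline laws may be taken to be $\nu_z$. What remains free is the allocation $e$ of arm $*$ and the coupling within each group.

**Gain.** The gain from moving $S$ depends on $e$ only through $\varepsilon\int Q_*\sum_{z\in S}e_z$. The function $\sum_{z\in S}e_z$ lies in $[0,1]$ and has integral $d(S)$, so this term is at least $\varepsilon\int_0^{d(S)}Q_*$.

Give the groups in $N$ consecutive intervals starting at 0, in decreasing order of $k_z$. This attains the bound for all sets $\{k>s\}$ at once. Under any fixed law the gain is linear in $k$, and $k=\int_0^1\mathbf 1_{\{k>s\}}\,ds$. This proves (5) and $G=\widehat G$. The function (5) is additive apart from a convex function of $d(S)$, so it is supermodular.

**Harm, Step 1: a fixed allocation.** Write $Y(*)=Q_*(U)$, where in group $z$ the rank $U$ has the continuous distribution function $F_z(u)=\ell_zu+\varepsilon E_z(u)$. Write $R$ for the reach of the baseline outcome. By monotonicity of $h$ and $Q_*$, a move causes harm if $U<R$ and no harm if $U>R$.

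We claim that the supremum over couplings of the harmed mass in group $z$ is

$$
m_z(e)=\inf_{0\le u\le1}\{\nu_z(R>u)+F_z(u)\}.
$$

This is an upper bound because $\{U\le R\}\subseteq\{R>u\}\cup\{U\le u\}$ for every $u$.

Conversely, let $0\le w<m_z(e)$. Pair the mass $w$ of lowest ranks with the mass $w$ of highest reaches, both in increasing order, and pair the rest arbitrarily. Rank $u$ is paired with the reach at depth $w-F_z(u)$ from the top of $\nu_z$. This depth is less than $\nu_z(R>u)$, so the reach exceeds $u$. All of the mass $w$ is harmed, which proves the claim.

It follows that $H(k)=\sup_{w\in\mathcal K}\sum_zk_zw_z$, where

$$
\mathcal K=\{w\in[0,\infty)^N:\text{ some allocation }e\text{ has }w_z\le m_z(e)\text{ for all }z\in N\}.
$$

**Step 2: eliminating the allocation.** For $w\ge0$, put $D_z(u)=\{w_z-g_z(u)\}_+$. This function is nondecreasing and right-continuous. Because $E_z$ is nonnegative and nondecreasing, $w_z\le m_z(e)$ holds exactly when $\varepsilon E_z\ge D_z$ on $[0,1]$. We claim that $w\in\mathcal K$ if and only if

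$$
\sum_{z\in N}D_z(u)\le\varepsilon u\ \text{ for all }u\in[0,1],\qquad D_z(1)\le\varepsilon d_z\ \text{ for all }z\in N.\tag{11}
$$

Necessity follows from Definition 2, and sufficiency is immediate if $\varepsilon=0$. If $\varepsilon>0$, put $D_*=0$ and define an auxiliary pair $(\tilde Z,W)$ by

$$
\mathsf P(\tilde Z=z)=d_z,\qquad\mathsf P(\tilde Z=z,W\le u)=D_z(u)/\varepsilon\quad(0\le u<1),
$$

with the remaining mass at $W=1$. The second part of (11) makes this a valid law. The first part gives $\mathsf P(W\le u)\le u$, so on an enlarged space there is a uniform variable $\tilde U\le W$. Then $e_z(u)=\mathsf P(\tilde Z=z\mid\tilde U=u)$ is an allocation, and

$$
\varepsilon E_z(u)=\varepsilon\,\mathsf P(\tilde Z=z,\tilde U\le u)\ge\varepsilon\,\mathsf P(\tilde Z=z,W\le u)\ge D_z(u).
$$

**Step 3: submodularity.** Let $c_z=g_z(1)+\varepsilon d_z$ and $\tilde g_z=\min(g_z,c_z)$. The second part of (11) says that $w_z\le c_z$. When this holds, $D_z=(w_z-\tilde g_z)_+$. Thus (11) is equivalent to

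$$
\sum_{z\in N}\{w_z-\tilde g_z(u)\}_+\le\varepsilon u\quad\text{for all }u\in[0,1],\tag{12}
$$

since the case $u=0$ of (12) already forces $w_z\le c_z$. Let $\Psi(S)$ denote the right side of (6). Condition (12) says precisely that $w(S)\le\Psi(S)$ for all $S\subseteq N$.

The function $\Psi$ is nondecreasing and $\Psi(\emptyset)=0$. Each $\tilde g_z$ is nonincreasing, so for $u\le u'$,

$$
\sum_{S\cap T}\tilde g_z(u)+\sum_{S\cup T}\tilde g_z(u')\le\sum_S\tilde g_z(u)+\sum_T\tilde g_z(u').
$$

The case $u>u'$ is symmetric. Adding $\varepsilon u+\varepsilon u'$ and taking infima shows that $\Psi$ is submodular.

The greedy theorem of Edmonds (1970) states that, for a nondecreasing submodular $\Psi$ with $\Psi(\emptyset)=0$ and any $k\in[0,1]^N$,

$$
\max\Big\{\sum_zk_zw_z:\ w\ge0,\ w(S)\le\Psi(S)\text{ for all }S\Big\}=\widehat\Psi(k).
$$

Hence $H(k)=\widehat\Psi(k)$, and in particular $H(S)=\Psi(S)$. ∎

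### A.3 Proofs of the results in Section 5

*Proof of Proposition 1.* For an arm with failure rate $r$, let $f_z$ be the mass of its failures in group $z$. The admissible vectors form the set $\mathcal F(r)$ defined by $f(\mathcal Z)=r$ and $\underline f_z\le f_z\le\overline f_z$, where

$$
\underline f_z=\max\{\underline d_zr,\ d_z-\overline d_z(1-r)\},\qquad\overline f_z=\min\{\overline d_zr,\ d_z-\underline d_z(1-r)\}.
$$

This set contains $rd$. From now on, $r$ and these bounds refer to arm $*$.

Let $f\in\mathcal F(r)$, and let arm $j\in N$ have failure rate $r_j\ge r$. Turn successes into failures independently at random until the failure rate is $r_j$. The law of $Z$ given success is unchanged, and its law given failure is a mixture of the two old conditional laws. We thus obtain $f'\in\mathcal F(r_j)$ with $f'\ge f$.

Now transfer mass from $f'_j$ to the other coordinates until $f'_j$ reaches its lower bound in $\mathcal F(r_j)$, or all the others reach their upper bounds. Then $f'_j$ is minimal over $\mathcal F(r_j)$, and $f'_z\ge f_z$ for $z\ne j$. These are the analogues of properties (a) and (b) in the proof of Lemma 1, so that proof applies.

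We may therefore consider only leapfrogging transitions, and fix $a_z=\mathsf P\{Z=z,Y(z)=1\}$ at its largest admissible value. Moving group $z$ yields gain $d_z-f_z-a_z$ and worst-case harm $\min(a_z,f_z)$. With $\sigma=r-\underline f(\mathcal Z)$, we claim that

$$
\begin{aligned}
G(S)&=d(S)-a(S)-\underline f(S)-\min\{\sigma,\ \overline f(S)-\underline f(S)\},\\
H(S)&=\sum_{z\in S}\min(a_z,\underline f_z)+\min\Big[\sigma,\ \sum_{z\in S}\{\min(a_z,\overline f_z)-\min(a_z,\underline f_z)\}\Big].
\end{aligned}\tag{13}
$$

No admissible $f$ is worse, since $f-\underline f\ge0$ has total mass $\sigma$. To attain the bounds, start from $\underline f$ and distribute $\sigma$ in decreasing order of $k_z$. Raise $f_z$ as far as $\overline f_z$ for the gain, or as far as $\max\{\underline f_z,\min(a_z,\overline f_z)\}$ for the harm. Place any remainder wherever there is room.

This attains (13) on all sets $\{k>s\}$ at once, so $G=\widehat G$ and $H=\widehat H$. The minimum of a constant and a nonnegative additive function is submodular, so Lemma 2 applies. ∎

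*Proof of Proposition 2.* Now $a_z$, $b_z=d_z-a_z$ and $\sigma=\mathsf P\{Y(*)=0,Z\ne*\}$ are known. The vector $(f_z)_{z\in N}$ ranges over $0\le f_z\le d_z$ with $f(N)=\sigma$. The preceding greedy argument gives $G=\widehat G$ and $H=\widehat H$, with

$$
G(S)=b(S)-\min\{d(S),\sigma\},\qquad H(S)=\min\{a(S),\sigma\}.\tag{14}
$$

Lemma 2 applies, and its proof shows that $A=\{\Lambda>\lambda\}$ is the minimal maximizer of $F=G-\lambda H$. On every set, $F$ is at least as large as both

$$
F_1(S)=b(S)-\sigma-\lambda a(S)\quad\text{and}\quad F_2(S)=b(S)-(1+\lambda)\sigma.
$$

If $A\ne\emptyset$, then $F(A)>0$, which forces $d(A)>\sigma$. So $F(A)=F_i(A)$ for some $i$, and $A$ is also a minimal maximizer of that $F_i$. Hence $A=\{z:b_z/a_z>\lambda\}$ or $A=N$.

Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest values of (4) on $N$. For $\underline\lambda\le\lambda<\overline\lambda$, the set $A$ is neither empty nor $N$, so $\{\Lambda>\lambda\}=\{b/a>\lambda\}$. This is the stated formula. ∎
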